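\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\MA}{\mathcal{A}}
\newcommand{\ep}{\epsilon}
\DeclareMathOperator{\Ham}{Ham}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Func}{Func}
\DeclareMathOperator{\IC}{IC}
\DeclareMathOperator{\Log}{Log}

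\title{Last Iterate is Uniformly Slow for Stationary Methods with Bounded Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stationary first-order methods that compute each iterate from the previous $p$ iterates ($p$-SCLIs). Golowich, Pattathil and Daskalakis (2020) proved an $\Omega(1/\sqrt T)$ last-iterate lower bound for such methods on bilinear saddle point problems, with constants that depend on the method. They asked whether an algorithm-independent bound holds, and noted that this was open even for convex minimization. We answer both questions affirmatively. For every consistent $p$-SCLI of degree $k$, even one tuned to the horizon $T$, the worst-case gradient norm at time $T\ge p$ is $\Omega(1/(kp^{3/2}\sqrt T))$, and at some time in $[T,3T]$ it is $\Omega(1/(k\sqrt{pT}))$. The implied constants are absolute, and the squares of these bounds hold for convex minimization. We also show that the second saddle point bound is tight in $k$, $p$ and $T$ once $T\gtrsim p\log(kp)$. In particular, we give a stationary method with one gradient per step whose last iterate converges at the rate $O(1/\sqrt{pT})$ on all smooth convex-concave problems.
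\end{abstract}

\section{Introduction}

The subject of this paper is the saddle point problem
\begin{equation}\label{eq:main}
\min_{\bx}\max_{\by} f(\bx,\by)
\end{equation}
for a smooth convex-concave function $f$. The averaged iterates of the extragradient (EG) algorithm solve \eqref{eq:main} at the rate $O(1/T)$ \citep{nem}. \citet{gpdo} discovered that its last iterate only achieves $\Theta(1/\sqrt T)$, and they traced the slowdown to \emph{stationarity}, the use of one update rule at every step. Their lower bound applies to all consistent 1-stationary canonical linear iterative methods (1-SCLIs). It depends on the method only through the degree $k$ of the update, which corresponds to the number of gradient calls per step.

Many stationary methods also use older iterates. Examples are optimistic gradient, reflected gradient and the momentum methods. These are $p$-SCLIs with $p\ge2$: they start from $p$ arbitrary points and form each iterate from the last $p$ (Definition~\ref{def:scli}). \citet{gpd} extended the lower bound to $p$-SCLIs of degree one, in a weaker form. For each such method $\MA$ there are constants $c_\MA,T_\MA>0$ such that, for $T\ge T_\MA$, some instance and initialization force an error of $c_\MA/\sqrt T$ at one of the times $T,\dots,T+p-1$.

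Since $c_\MA$ and $T_\MA$ are not controlled, this result does not limit what can be achieved at any given horizon by tuning the coefficients. In their closing discussion, \citet{gpd} asked whether an \emph{algorithm-independent} $\Omega(1/\sqrt T)$ bound holds for $p$-SCLIs. They pointed out that the corresponding question for convex minimization, with rate $\Omega(1/T)$, was open as well. We settle both.

\begin{theorem}[Algorithm-independent lower bound; informal version of Theorem~\ref{thm:lb}]\label{thm:inf1}
For every consistent $p$-SCLI of degree $k$ and every $T\ge p$, there are a bilinear problem and an initialization for which the $T$th iterate has gradient norm and primal-dual gap $\Omega(1/(kp^{3/2}\sqrt T))$. For convex quadratic minimization the worst-case suboptimality is $\Omega(1/(k^2p^3T))$. The implied constants are absolute.
\end{theorem}

If the time may vary by a constant factor, we can determine exactly how much memory helps.

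\begin{theorem}[Tight rate; informal version of Theorems~\ref{thm:lb} and~\ref{thm:ub} and Proposition~\ref{prop:k}]\label{thm:inf2}
Let $p\ge2$ and $T\gtrsim p\log(kp)$. On bilinear problems, the smallest gradient norm that a consistent $p$-SCLI of degree $k$ can guarantee at all times in $[T,3T]$ is $\Theta(1/(k\sqrt{pT}))$. For $k=1$ this rate is attained on all monotone Lipschitz operators.
\end{theorem}

\subsection{Related work}

\paragraph{Upper bounds on last-iterate rates.}
The rate $O(1/\sqrt T)$ was proved under second-order smoothness for EG by \citet{gpdo} and for optimistic gradient by \citet{gpd}. That assumption was removed by \citet{glg,gtg} and \citet{coz}, and \citet{cz} treated the reflected gradient method of \citet{mal}. Anchored methods reach $O(1/T)$ by using time-varying coefficients \citep{yr}. Our method applies a reflected gradient step to an average of past iterates, in the spirit of \citet{mann}. Its analysis builds on the papers above; the new feature is the gain of $\sqrt p$.

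\paragraph{Lower bounds.}
The SCLI framework is due to \citet{ass}. \citet{as} showed that a fixed stationary method cannot have rate $O(T^{-\alpha})$ with $\alpha>1$ in smooth convex minimization, and \citet{azi} and \citet{ibr} bounded linear rates in games. For quadratics with power-law spectra, \citet{yar} showed that infinite stationary memory improves the exponent of the rate. These results concern exponents or asymptotic rates. To our knowledge, the only earlier $\Omega(1/\sqrt T)$ bound for SCLIs that is uniform in the coefficients is that of \citet{gpdo} for $p=1$.

We start from the key idea of that paper. On a rotation of frequency $\nu$, a stationary method raises a single polynomial in $\nu$ to the power $T$. A bounded polynomial of degree $k$ has curvature $O(k^2)$ near the origin, so frequencies below $1/(k\sqrt T)$ survive for $T$ steps. For $p\ge2$ the polynomial is replaced by the roots of a characteristic equation. Roots can collide, and near a collision their curvature is unbounded. In fact the spectral radius, which \citet{gpd} analyze, obeys no uniform bound of the required size (Appendix~\ref{app:ex}). Our proof uses the fact that nearby roots with different decay rates make the method sensitive to its initialization. This sensitivity is related to the transient growth of momentum methods \citep{msj}.

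\paragraph{Outline.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:lb} proves the lower bounds, and Section~\ref{sec:ub} proves the matching upper bound.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.} Vectors and matrices are written in boldface, and $\|\cdot\|$ is the Euclidean or spectral norm. For a polynomial $m$, $\|m\|_1$ is the sum of the moduli of its coefficients. Roots are counted with multiplicity, and $\Log$ is the principal logarithm.

Write $\bz=(\bx,\by)\in\R^n$ and $F(\bz)=(\nabla_\bx f(\bz),-\nabla_\by f(\bz))$. When $f$ is convex-concave, $F$ is \emph{monotone}, that is, $\langle F(\bz)-F(\bz'),\bz-\bz'\rangle\ge0$. Its zeros $\bz^*=(\bx^*,\by^*)$ are the saddle points of $f$.

\begin{definition}[Hamiltonian and primal-dual gap]
Given $D>0$, set
\[
\Ham(\bz)=\|F(\bz)\|^2,\qquad
\Gap(\bz)=\max_{\|\by'-\by^*\|\le D}f(\bx,\by')-\min_{\|\bx'-\bx^*\|\le D}f(\bx',\by).
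\]
For a minimization problem we instead take $F=\nabla f$ and use $\Func(\bz)=f(\bz)-f(\bz^*)$.
\end{definition}

We need the following classical facts. If a complex polynomial $g$ of degree at most $\ell$ satisfies $|g|\le1$ on $[-1,1]$, then Bernstein's inequalities \citep[see][]{be} give
\begin{equation}\label{eq:bern}
|g'(\nu)|\le\frac{\ell}{\sqrt{1-\nu^2}}\quad(-1<\nu<1),\qquad
|g(\nu)|\le e^{\ell\,|\Im\arccos\nu|}\quad(\nu\in\C).
\end{equation}
If $v\ge0$ is harmonic on the disc $|\xi|<\sigma$, then $v(\xi)=v(0)+\Re\sum_{j\ge1}a_j\xi^j$ with $|a_j|\le2v(0)\sigma^{-j}$ (Carath\'eodory's inequality). Hence, for $|\xi|\le\sigma/2$,
\begin{equation}\label{eq:harm}
v(\xi)\le3v(0),\qquad v(\xi)+v(-\xi)-2v(0)\le\frac{16}{3}\,v(0)\,\frac{|\xi|^2}{\sigma^2}.
\end{equation}

\section{Lower bound for $p$-SCLI algorithms}\label{sec:lb}

The hard instances have affine operators $F(\bz)=\bA\bz+\bb$, where $\bA$ is invertible, $\|\bA\|\le L$ and $\|\bz^*\|\le D$. We call an instance \emph{bilinear} if $f=\bx^\top\bM\by+\bb_1^\top\bx+\bb_2^\top\by$, in which case $\bA$ is skew-symmetric. We call it \emph{quadratic} if it is a minimization problem with $\bA$ positive definite. The dimension $n$ is any fixed even number.

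\begin{definition}[$p$-SCLI algorithms; \citealp{ass,gpd}]\label{def:scli}
An algorithm is a \emph{$p$-SCLI of degree $k\ge1$} if there are real polynomials $C_1,\dots,C_p$ of degree at most $k$ and a real polynomial $N$ such that, given $F(\bz)=\bA\bz+\bb$ and any initial points $\bz_{1-p},\dots,\bz_0$, it produces
\begin{equation}\label{eq:scli}
\bz_t=\sum_{j=1}^pC_j(\bA)\bz_{t-j}+N(\bA)\bb,\qquad t\ge1.
\end{equation}
It is \emph{consistent} if $\sum_jC_j(\lambda)=1+\lambda N(\lambda)$, which says that $\bz^*$ is always a fixed point of \eqref{eq:scli}.
\end{definition}

The methods $\bz_t=\sum_j(\alpha_jF(\bz_{t-j})+\beta_j\bz_{t-j})$ considered by \citet{gpd} have degree one, and they are consistent when $\sum_j\beta_j=1$. EG has $p=1$ and $k=2$.

\begin{definition}[Iteration complexity]
For $\mathcal L\in\{\Ham,\Gap\}$, let $\IC(\MA,\mathcal L;T)$ be the supremum of $\mathcal L(\bz_T)$ over all bilinear instances and all initial points within distance $D$ of $\bz^*$. Define $\IC(\MA,\Func;T)$ in the same way using quadratic instances.
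\end{definition}

\subsection{$p$-SCLI lower bound}

\begin{theorem}[Iteration complexity lower bounds]\label{thm:lb}
There is an absolute constant $c>0$ with the following property. Let $L,D>0$ and $T\ge p$. Let $\MA$ be a consistent $p$-SCLI of degree $k$, whose coefficients may depend on $L$, $D$ and $T$. Then:
\begin{enumerate}
\item $\IC(\MA,\Ham;T)\ge cL^2D^2/(k^2p^3T)$.
\item $\IC(\MA,\Gap;T)\ge cLD^2/(k\sqrt{p^3T})$.
\item $\IC(\MA,\Func;T)\ge cLD^2/(k^2p^3T)$.
\end{enumerate}
Moreover, each bound holds with $p$ in place of $p^3$ for $\max_{T\le t\le3T}\IC(\MA,\cdot\,;t)$.
\end{theorem}

We comment on the hypotheses. Every convergent method is consistent. An inconsistent method cannot, on some instance, have $p+1$ consecutive iterates arbitrarily close to $\bz^*$, so asymptotic lower bounds for it are trivial. At a fixed horizon, however, consistency is needed even for $p=1$. The worst case over the $p$ initial points is part of the setting of \citet{gpd}, and it is needed too: Theorem~\ref{thm:lb} is false if all initial points must coincide. Appendix~\ref{app:ex} gives both counterexamples.

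The theorem reduces to the following statement about polynomials.

\begin{lemma}\label{lem:main}
Let $c_1,\dots,c_p$ be complex polynomials of degree at most $k\ge1$ with $\sum_jc_j(0)=1$. Let $r_t(\cdot\,;\nu)$ be the remainder of $\zeta^t$ on division by
\[
\chi_\nu(\zeta)=\zeta^p-\sum_{j=1}^pc_j(\nu)\zeta^{p-j},
\]
and put $\ep_t=\max_{\nu\in[-1,1]}|\nu|\,\|r_t(\cdot\,;\nu)\|_1$. For an absolute constant $c_0>0$ and all $T\ge1$,
\[
\textup{(a)}\quad \ep_T\ge\frac{c_0}{k\sqrt{p^3T}},\qquad\qquad
\textup{(b)}\quad \max_{T\le t\le2T}\ep_t\ge\frac{c_0}{k\sqrt{pT}}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
For $0<|\nu|\le1$ take $f(\bx,\by)=\nu L\,\bx^\top\by$, so that $\bz^*=\mathbf 0$. Choose the initial points in the plane of the first coordinates $(x,y)$, and identify this plane with $\C$ through $z=x+iy$. There $F(z)=-i\nu Lz$, and \eqref{eq:scli} becomes $z_t=\sum_jc_j(\nu)z_{t-j}$ with $c_j(\nu)=C_j(-i\nu L)$. Consistency gives $\sum_jc_j(0)=1$.

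If $r_{t+p-1}(\zeta;\nu)=\sum_{j<p}b_j\zeta^j$, then the recurrence gives $z_t=\sum_{j<p}b_jz_{j+1-p}$. Initial points of modulus $D$ with suitable phases therefore achieve $|z_t|=D\|r_{t+p-1}(\cdot\,;\nu)\|_1$. It follows that
\[
\IC(\MA,\Ham;t)\ge L^2D^2\ep_{t+p-1}^2 .
\]
Apply Lemma~\ref{lem:main} at the horizon $T+p-1\le2T$. Part (a) gives item 1. Part (b) gives the improved bound at some time $t$ with $T\le t\le2T+p-1\le3T$.

Item 2 follows because $\Gap(\bz)=|\nu|LD(\|\bx\|+\|\by\|)\ge D\|F(\bz)\|$ on these instances.

For item 3 take $f(\bz)=\nu^2L\|\bz\|^2/2$ and $c_j(\nu)=C_j(\nu^2L)$. These polynomials are real and have degree at most $2k$. Initial points $\pm D$ on the first axis give $\IC(\MA,\Func;t)\ge LD^2\ep_{t+p-1}^2/2$, and we apply the lemma with $2k$ in place of $k$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:main}}

We first find a frequency $\nu_0$ such that the spectral radius is noticeably smaller a short distance away on both sides. If the remainders are small, then all roots near the dominant root have almost the same modulus. We show that this cluster stays apart from the other roots as $\nu$ ranges over a complex disc around $\nu_0$. The mean of $\log|\zeta|$ over the cluster is then harmonic, and its curvature is too small to account for the drop.

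Part (b) also uses the next lemma, which is proved in Appendix~\ref{app:sparse}.

\begin{lemma}\label{lem:sparse}
Let $q$ be a polynomial of degree $p$ whose roots $w_1=1,w_2,\dots,w_p$ lie in the closed unit disc. Let $K\ge e$ and $d=1/(4pK)$, and suppose $Td\ge1000\log K$. Suppose that for all $T\le t\le2T$ the remainder $m_t$ of $w^t$ modulo $q$ satisfies $\|m_t\|_1\le K$. Then $|w_i-1|\ge d$ for all $i\ge2$, and for an absolute constant $B$,
\[
\sum_{i\ge2}|w_i-1|^{-2}\le Bd^{-2}\log K .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
In case (a) set $I=\{T\}$ and $\beta=p^2$. In case (b) set $I=\{T,\dots,2T\}$ and $\beta=1$. Let $\ep=\max_{t\in I}\ep_t$. Define the absolute constants $B_0=160+B$ and $a=1/(200(4B_0+54))$, and put
\[
\Lambda=12e^2a^{-3}\,k^2\beta pT\ep^2 .
\]
Both parts follow if $\Lambda>10^{-5}$. We assume that $\Lambda\le10^{-5}$ and derive a contradiction.

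\medskip\noindent\textbf{Step 1: choosing the frequency.}
For $t\in I$, the coefficients of $\nu\,r_t(\cdot\,;\nu)$ are polynomials in $\nu$ of degree at most $3kT$ that vanish at $0$. Apply the first bound of \eqref{eq:bern} to any linear combination of them with unimodular weights, and integrate from $0$. This gives $|\nu|\|r_t(\cdot\,;\nu)\|_1\le3kT\ep\arcsin|\nu|\le5kT\ep|\nu|$. Thus
\begin{equation}\label{eq:rbound}
\|r_t(\cdot\,;\nu)\|_1\le\frac{\ep}{\max\{|\nu|,1/(5kT)\}}\qquad(t\in I,\ \nu\in[-1,1]).
\end{equation}
Since $\chi_0(1)=0$, we have $r_T(1;0)=1$, and so $5kT\ep\ge1$. Hence $\Lambda\ge k^2pT\ep^2\ge\max\{\ep/5,\ p/(25T)\}$. In particular $\ep\le1/20$ and $T\ge p$.

Let $\rho(\nu)$ be the largest modulus of a root of $\chi_\nu$, and let $b(\nu)=a\min\{\sqrt{|\nu|/\ep},4\}\le1$. Choose $\nu_0\in[-1,1]$ to maximize $\rho(\nu)^Te^{b(\nu)}$, and let $\zeta_1$ be a root of $\chi_{\nu_0}$ of modulus $\rho(\nu_0)$. Since $\rho(0)\ge1$, we have $|\zeta_1|^T\ge1/e$. From $\zeta_1^T=r_T(\zeta_1;\nu_0)$ and $T\ge p$ we get
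\[
\|r_T(\cdot\,;\nu_0)\|_1\ge|\zeta_1|^T/\max\{1,|\zeta_1|\}^{p-1}\ge1/e .
\]
So \eqref{eq:rbound} shows that $\bar\nu:=\max\{|\nu_0|,1/(5kT)\}\le e\ep$. Define
\[
K=\frac{e^2\ep}{\bar\nu}\ge e,\qquad
\delta=a\sqrt{\frac{\bar\nu}{\ep}}=\frac{ae}{\sqrt K},\qquad
d=\frac1{4pK},\qquad R=\frac{\delta d}{3},\qquad h=\frac{aR}{\beta}.
\]
Note that $\delta\le\delta\log K\le2a$. Substituting the definitions gives
\begin{equation}\label{eq:identity}
(k\bar\nu)^2=\Lambda\,\delta h/T .
\end{equation}
Combining this with $1/T\le5k\bar\nu$ and $h\log K\le d$, we obtain
\begin{equation}\label{eq:scales}
k\bar\nu\le5\Lambda h\le h/160,\qquad 1/T\le h/4000,\qquad Td\ge4000\log K .
\end{equation}

Let $w_1(\nu),\dots,w_p(\nu)$ be the roots of $q_\nu(w):=\chi_\nu(\zeta_1w)$, in any order. By the choice of $\nu_0$,
\[
T\log\max_i|w_i(\nu)|\le b(\nu_0)-b(\nu)\le\delta-b(\nu)\qquad(\nu\in[-1,1]).
\]
The points $\nu_\pm=\nu_0\pm5\bar\nu$ lie in $[-1,1]$ and satisfy $|\nu_\pm|\ge4\bar\nu$, so $b(\nu_\pm)\ge2\delta$. Therefore
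\begin{equation}\label{eq:drop}
\log\max_i|w_i(\nu_\pm)|\le-\delta/T .
\end{equation}
We also need a bound for complex $\nu$. By Newton's identities, $\sum_iw_i(\nu)^j$ is a polynomial in $\nu$ of degree at most $kj$. On $[-1,1]$ it is bounded by $pe^{j\delta/T}$. Apply the second bound of \eqref{eq:bern}, and use $\limsup_j|\sum_iw_i^j|^{1/j}=\max_i|w_i|$. Since $|\nu_0|\le1/4$ and $|\arccos'\nu|\le2$ for $|\nu|\le1/2$, we get
\begin{equation}\label{eq:growth}
\log\max_i|w_i(\nu)|\le\delta/T+2k|\nu-\nu_0|\qquad(\nu\in\C,\ |\nu-\nu_0|\le1/4).
\end{equation}

\medskip\noindent\textbf{Step 2: the roots at $\nu_0$.}
Write $w_i=w_i(\nu_0)$, with $w_1=1$. All $w_i$ lie in the closed unit disc. For $t\in I$, the remainder of $w^t$ modulo $q_{\nu_0}$ is $m_t(w)=\zeta_1^{-t}r_t(\zeta_1w;\nu_0)$. Since $|\zeta_1|^{-t}\max\{1,|\zeta_1|\}^{p-1}\le e^2$, the bound \eqref{eq:rbound} gives $\|m_t\|_1\le K$. In particular $m_T$ is $pK$-Lipschitz on the unit disc. As $m_T(w_i)=w_i^T$,
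\begin{equation}\label{eq:near}
|w_i^T-1|\le pK|w_i-1|=\frac{|w_i-1|}{4d}.
\end{equation}
Call $w_i$ \emph{near} if $|w_i-1|<d$, and \emph{far} otherwise. A near root has $|w_i|^T\ge3/4$, so $1-|w_i|^2\le1/T\le h$.

To control the far roots, consider $m_T(w)-w^T$. It vanishes at every $w_i$ and is bounded by $2K$ on the unit disc. At $w_0=1-d$ its modulus is at least $3/4-e^{-Td}\ge1/2$. Let $\phi_i=|w_0-w_i|/|1-\overline{w_i}w_0|$. Dividing by the Blaschke factors of the roots in the open disc and using the maximum principle gives $\prod_i\phi_i\ge1/(4K)$. Hence
\[
\sum_i\frac{(1-w_0^2)(1-|w_i|^2)}{|1-\overline{w_i}w_0|^2}=\sum_i(1-\phi_i^2)\le2\log(4K)\le5\log K .
\]
We have $1-w_0^2\ge d$, and $|1-\overline{w_i}w_0|\le2|w_i-1|$ for a far root. Therefore
\begin{equation}\label{eq:far}
\sum_{w_i\text{ far}}\frac{1-|w_i|^2}{|w_i-1|^2}\le\frac{20\log K}{d}.
\end{equation}

\medskip\noindent\textbf{Step 3: two test points.}
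Consider points $\omega=(1+h)e^{i\theta}$ with $R\le|\theta|\le2R$. They satisfy $|\omega-1|\le3R\le d/2$, so $|\omega-w_i|\ge|w_i-1|/2$ for every far root. For every root, $|\omega-w_i|\ge\operatorname{dist}(\theta,\arg w_i)/\pi$, where the distance is taken modulo $2\pi$ and $\arg0=0$.

We claim that there are $\theta_+\in[R,2R]$ and $\theta_-\in[-2R,-R]$ such that the points $\omega_\pm=(1+h)e^{i\theta_\pm}$ satisfy
\begin{equation}\label{eq:spacing}
\sum_i|\omega_\pm-w_i|^{-2}\le B_0\beta/R^2 .
\end{equation}
In case (a), remove from $[R,2R]$ all angles within $R/(4p)$ of some $\arg w_i$. The remaining set has measure at least $R/2$. The integral of $\sum_i\operatorname{dist}(\theta,\arg w_i)^{-2}$ over this set is at most $8p^2/R$. So some $\theta_+$ makes the left side of \eqref{eq:spacing} at most $16\pi^2p^2/R^2$, and $\theta_-$ is found in the same way.

In case (b), take $\theta_\pm=\pm R$. Lemma~\ref{lem:sparse} applies by \eqref{eq:scales}, so every root other than $w_1$ is far. The left side of \eqref{eq:spacing} is then at most
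\[
\frac{\pi^2}{R^2}+\frac{4B\log K}{d^2}=\frac{\pi^2+\frac49B\delta^2\log K}{R^2}\le\frac{B_0}{R^2}.
\]
This proves the claim. Now define
\[
P_\pm(\nu)=\sum_i\frac{|\omega_\pm|^2-|w_i(\nu)|^2}{|\omega_\pm-w_i(\nu)|^2}
=\Re\,\frac{2\omega_\pm q_\nu'(\omega_\pm)}{q_\nu(\omega_\pm)}-p .
\]
At $\nu_0$ the $i$th numerator is at most $3h+1-|w_i|^2$, which for a near root is at most $4h$. So \eqref{eq:far} and \eqref{eq:spacing} give
\begin{equation}\label{eq:P0}
P_\pm(\nu_0)\le\frac{4hB_0\beta}{R^2}+\frac{80\log K}{d}
=\frac{4aB_0+\frac{80}{3}\delta\log K}{R}\le\frac1{200R}.
\end{equation}

\medskip\noindent\textbf{Step 4: the cluster persists.}
Let $\sigma=h/(16k)$, and note that $\delta/T\le k\sigma$ by \eqref{eq:scales}. For $|\nu-\nu_0|<2\sigma$, the bound \eqref{eq:growth} gives $|w_i(\nu)|\le e^{h/2}<1+h$. On this disc, then, $P_\pm$ is harmonic and each of its terms is positive. By \eqref{eq:harm} and \eqref{eq:P0},
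\begin{equation}\label{eq:P}
P_\pm(\nu)\le\frac3{200R}<\frac1{36R}\qquad(|\nu-\nu_0|<\sigma).
\end{equation}
Consider the region
\[
\Omega=\{se^{i\theta}:1-R<s<2,\ \theta_-<\theta<\theta_+\}.
\]
For $|\nu-\nu_0|<\sigma$, no root of $q_\nu$ lies on $\partial\Omega$. Indeed, no root has modulus $2$. A root $w$ on the side $\theta=\theta_\pm$ would contribute $(1+h+|w|)/(1+h-|w|)\ge1/(2R)$ to $P_\pm$. A root on the inner arc is within $6R$ of $\omega_+$, so it would contribute at least $R/(6R)^2$ to $P_+$. Both possibilities contradict \eqref{eq:P}.

It follows that the number $n_0$ of roots in $\Omega$ is constant on this disc. It is positive because $1\in\Omega$. The function
\[
u(\nu)=\frac1{n_0}\sum_{w_i(\nu)\in\Omega}\log|w_i(\nu)|
=\Re\,\frac1{2\pi i\,n_0}\oint_{\partial\Omega}\Log w\;\frac{q_\nu'(w)}{q_\nu(w)}\,dw
\]
is therefore harmonic for $|\nu-\nu_0|<\sigma$.

\medskip\noindent\textbf{Step 5: the curvature bound.}
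At $\nu_0$, each root in $\Omega$ is within $3R=\delta d$ of $1$. By \eqref{eq:near} it satisfies $|w_i|^T\ge1-\delta/4$, so $u(\nu_0)\ge-\delta/(2T)$. By \eqref{eq:scales} we have $|\nu_\pm-\nu_0|=5\bar\nu\le\sigma/2$, and \eqref{eq:drop} gives $u(\nu_\pm)\le-\delta/T$.

The function $v=3k\sigma-u$ is nonnegative on the disc by \eqref{eq:growth}, and $v(\nu_0)\le4k\sigma$. Applying \eqref{eq:harm} to $v$ and then using \eqref{eq:identity}, we get
\[
\frac\delta T\le2u(\nu_0)-u(\nu_+)-u(\nu_-)
\le\frac{16}3\cdot4k\sigma\cdot\frac{25\bar\nu^2}{\sigma^2}
\le10^4\,\frac{(k\bar\nu)^2}{h}=10^4\Lambda\,\frac\delta T .
\]
This contradicts $\Lambda\le10^{-5}$.
\end{proof}

\section{Upper bound for reflected gradient with memory}\label{sec:ub}

Fix $p\ge2$. Set $\pi_j=1/p^2$ for $2\le j\le p$ and $\pi_1=1-(p-1)/p^2$, and consider the iteration
\begin{equation}\label{eq:alg}
\bz_t=\sum_{j=1}^p\pi_j\bz_{t-j}-\eta F(2\bz_{t-1}-\bz_{t-2}).
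\end{equation}
This is a consistent $p$-SCLI of degree one. Its weights satisfy
\[
\pi_1\ge3/4,\qquad \pi_j\ge1/p^2,\qquad \textstyle\sum_jj\pi_j\le2 .
\]
The mean delay is bounded, so the averaging slows the method by at most a constant factor. The variance of the delay is of order $p$, and this is what damps rotations.

\begin{theorem}\label{thm:ub}
Let $F:\R^n\to\R^n$ be monotone and $L$-Lipschitz with $F(\bz^*)=\mathbf 0$, and let $\bz_{1-p},\dots,\bz_0$ be within distance $D$ of $\bz^*$. With $\eta=1/(30L)$, the iterates of \eqref{eq:alg} satisfy
\[
\|F(\bz_T)\|\le\frac{3000\,LD}{\sqrt{pT}}\qquad\text{for all }T\ge2000\,p\log_2p .
\]
If $F$ comes from a convex-concave function, then also $\Gap(\bz_T)\le4D\|F(\bz_T)\|$.
\end{theorem}

Polynomial preconditioning extends this to every degree on bilinear instances. The proof is in Appendix~\ref{app:k}. Together with Theorem~\ref{thm:lb}, it yields Theorem~\ref{thm:inf2}.

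\begin{proposition}\label{prop:k}
There is an absolute constant $C$ such that for all $p\ge2$ and $k\ge1$, some consistent $p$-SCLI $\MA$ of degree $k$ satisfies, for all $T\ge Cp\log(kp)$,
\[
\IC(\MA,\Ham;T)\le\frac{CL^2D^2}{k^2pT},\qquad \IC(\MA,\Gap;T)\le\frac{CLD^2}{k\sqrt{pT}}.
\]
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:ub}}

We follow the plan of \citet{gpdo}: show that some iterate is good, and that later iterates are not much worse. The gain of $\sqrt p$ comes from inequality \eqref{eq:interp} below.

\begin{proof}
Let $\alpha=\eta L=1/30$, and write
\[
\bv_t=\bz_t-\bz^*,\qquad \bu_t=\bz_t-\bz_{t-1},\qquad \bs_t=\bu_t-\bu_{t-1},\qquad \bg_t=\eta F(\bz_t-\bs_t).
\]
Here $\bz_t-\bs_t=2\bz_{t-1}-\bz_{t-2}$ is the point queried in \eqref{eq:alg}. For a sequence $\bv$ define
\[
W_t(\bv)=\sum_j\pi_j\sum_{i=0}^{j-1}\|\bv_{t-i}\|^2,\qquad E_t(\bv)=\sum_j\pi_j\|\bv_t-\bv_{t-j}\|^2 .
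\]
Expanding the squares shows that every sequence satisfies
\begin{equation}\label{eq:energy}
2\Big\langle\bv_t-\sum_j\pi_j\bv_{t-j},\,\bv_t\Big\rangle=W_t(\bv)-W_{t-1}(\bv)+E_t(\bv).
\end{equation}

\noindent\textbf{Step 1: bounded iterates.}
For $t\ge1$, the left side of \eqref{eq:energy} equals $-2\langle\bg_t,\bv_t\rangle$. By monotonicity this is at most $-2\langle\bg_t,\bs_t\rangle$. Summation by parts gives
\[
W_T(\bv)+\sum_{t=1}^TE_t(\bv)\le W_0(\bv)+2\langle\bg_1,\bu_0\rangle-2\langle\bg_{T+1},\bu_T\rangle+2\sum_{t=1}^T\langle\bg_{t+1}-\bg_t,\bu_t\rangle .
\]
We have $\|\bg_{t+1}\|\le\alpha\|\bv_t+\bu_t\|$ and $\|\bg_{t+1}-\bg_t\|\le\alpha\|2\bu_t-\bu_{t-1}\|$. Hence
\[
2|\langle\bg_{t+1},\bu_t\rangle|\le\alpha(\|\bv_t\|^2+3\|\bu_t\|^2),\qquad
2\langle\bg_{t+1}-\bg_t,\bu_t\rangle\le\alpha(5\|\bu_t\|^2+\|\bu_{t-1}\|^2).
\]
Since $W_0(\bv)\le2D^2$ and $\|\bu_0\|\le2D$, we obtain
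\[
W_T(\bv)+\sum_{t=1}^TE_t(\bv)\le(2+17\alpha)D^2+\alpha\|\bv_T\|^2+9\alpha\sum_{t=1}^T\|\bu_t\|^2 .
\]
Now $\|\bv_T\|^2\le W_T(\bv)$ and $\|\bu_t\|^2\le\frac43E_t(\bv)$. It follows that
\begin{equation}\label{eq:bounded}
\|\bv_T\|\le2D\ \text{ for all }T,\qquad \sum_{t\ge1}E_t(\bv)\le5D^2 .
\end{equation}

\noindent\textbf{Step 2: a nonincreasing potential.}
Let $\be_t=\eta F(\bz_t)-\bg_t$. Then $\|\be_t\|\le\alpha\|\bs_t\|$, and for $t\ge1$,
\begin{equation}\label{eq:res}
\eta F(\bz_t)=\be_t-\sum_j\pi_j(\bz_t-\bz_{t-j}).
\end{equation}
For $t\ge2$, insert \eqref{eq:res} into $\langle F(\bz_t)-F(\bz_{t-1}),\bu_t\rangle\ge0$ and apply \eqref{eq:energy} to $\bu$. This gives
\begin{align*}
W_t(\bu)-W_{t-1}(\bu)+E_t(\bu)&\le2\langle\be_t-\be_{t-1},\bu_t\rangle\\
&\le2\langle\be_t,\bu_t\rangle-2\langle\be_{t-1},\bu_{t-1}\rangle+\alpha\|\bs_{t-1}\|^2+\alpha\|\bs_t\|^2 .
\end{align*}
For $t\ge1$ define $V_t=W_t(\bu)-2\langle\be_t,\bu_t\rangle+\alpha\|\bs_t\|^2$. Since $\|\bs_t\|^2\le\frac43E_t(\bu)$,
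\begin{equation}\label{eq:descent}
V_t\le V_{t-1}-\tfrac12E_t(\bu)\qquad(t\ge2).
\end{equation}
The inequality $2|\langle\be_t,\bu_t\rangle|\le\alpha\|\bs_t\|^2+\alpha\|\bu_t\|^2$ also gives
\begin{equation}\label{eq:sandwich}
(1-\alpha)\|\bu_t\|^2\le V_t\le\sum_{i=0}^{p-1}\gamma_i\|\bu_{t-i}\|^2,
\end{equation}
where the weights $\gamma_i\ge0$ do not depend on $t$ and sum to at most $2+9\alpha\le3$. In particular $V_1\le48D^2$.

\medskip\noindent\textbf{Step 3: the rate.}
By averaging, for each $t\ge2$ some integer $J\in[p/2,p]$ satisfies $\|\bz_t-\bz_{t-J}\|^2\le2pE_t(\bv)$. Write
\[
\bu_t=\frac1J\sum_{j=0}^{J-1}(\bu_t-\bu_{t-j})+\frac{\bz_t-\bz_{t-J}}J .
\]
The Cauchy--Schwarz inequality then yields
\begin{equation}\label{eq:interp}
\|\bu_t\|^2\le4p\,E_t(\bu)+\frac{16}{p}E_t(\bv).
\end{equation}
Sum this over $t>\tau$, where $\tau\ge1$. By \eqref{eq:bounded} and \eqref{eq:descent}, $\sum_{t>\tau}\|\bu_t\|^2\le8pV_\tau+80D^2/p$. Since $V_t$ is nonincreasing, \eqref{eq:sandwich} implies that for all $\ell\ge1$,
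\begin{equation}\label{eq:rec}
\ell\,V_{\tau+p+\ell}\le\sum_{t=\tau+p+1}^{\tau+p+\ell}V_t\le24pV_\tau+\frac{240D^2}{p}.
\end{equation}
Taking $\ell=48p$ gives $V_{\tau+49p}\le V_\tau/2+5D^2/p^2$. Hence $V_{\tau_0}\le11D^2/p^2$ for $\tau_0=1+49p(\lceil2\log_2p\rceil+6)$.

Now apply \eqref{eq:rec} with $\tau=\tau_0$. For $t\ge2(\tau_0+p)$ it gives $V_t\le1008D^2/(pt)$, and so $\|\bu_t\|\le33D/\sqrt{pt}$. The hypothesis on $T$ ensures that $T\ge4(\tau_0+p)$. By \eqref{eq:res},
\[
\eta\|F(\bz_T)\|\le(2+2\alpha)\max_{T-p<t\le T}\|\bu_t\|\le\frac{100D}{\sqrt{pT}} .
\]
Finally, convexity and concavity give $\Gap(\bz_T)\le\|F(\bz_T)\|(\|\bv_T\|+\sqrt2D)\le4D\|F(\bz_T)\|$.
\end{proof}

\section{Conclusion and Future Work}

We have shown that the last-iterate lower bounds for consistent $p$-SCLIs hold uniformly in the coefficients, for saddle point problems and for convex minimization. For saddle point problems, remembering $p$ iterates improves the optimal rate by a factor of order $\sqrt p$.

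Three finer questions remain. At one prescribed time $T$, our upper and lower bounds on the gradient norm differ by a factor of order $p$, which is lost only in \eqref{eq:spacing}. For convex minimization, we do not know the optimal dependence on $p$. For $k>1$, our upper bound covers only bilinear instances, and it would be interesting to extend it to nonlinear operators.

\appendix

\section{Supplements to Theorem~\ref{thm:lb}}

\subsection{Proof of Lemma~\ref{lem:sparse}}\label{app:sparse}

\begin{proof}
The hypothesis gives $T\ge4000pK$. We first show that the root $1$ is isolated. If it were a multiple root, then $T=m_T'(1)\le pK$, which is false.

Suppose next that $w$ is a root with $0<x:=|w-1|<d$. Then $|w^t-1|=|m_t(w)-m_t(1)|\le pKx\le1/4$ for $T\le t\le2T$. For $|\zeta-1|\le1/4$ we have $\frac12|\zeta-1|\le|\Log\zeta|\le\frac43|\zeta-1|$. For $T\le t<2T$, the number $\Log w^{t+1}-\Log w^t-\Log w$ therefore has modulus at most $1$. It lies in $2\pi i\mathbb Z$, so it is zero. Summing over $t$ gives
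\[
Tx/2\le T|\Log w|=|\Log w^{2T}-\Log w^T|\le\tfrac83pKx,
\]
which is again false. Hence $|w_i-1|\ge d$ for $i\ge2$.

Now fix a root $\zeta\ne1$. Put $x=|\zeta-1|\in[d,2]$ and $H=\log K+px\ge1$, so that $Tx\ge500H$. Let $\Delta$ be the closed disc of radius $x/1000$ about $\zeta$, and let $\ell$ be the number of roots in $\Delta$. We claim that $\ell\le16H$.

Take $J=\lceil20/x\rceil\le22/x$, and define
\[
g(w)=w^T\Big(\frac{1+w+\dots+w^{J-1}}{J}\Big)^{\lfloor T/J\rfloor}.
\]
This is a convex combination of $w^T,\dots,w^{2T}$. So its remainder $m$ modulo $q$ satisfies $\|m\|_1\le K$ and $m(1)=1$. For $|w-\zeta|\le x/100$, the expression in parentheses has modulus at most
\[
\frac{1+|w|^J}{J|w-1|}\le\frac{1+e^{0.22}}{19.8}\le e^{-2}.
\]
On that disc, therefore,
\[
|g(w)|\le\exp\Big(\frac{Tx}{100}-\frac{Tx}{11}+2\Big)\le e^{-Tx/20}\le e^{-25H}.
\]
For $|w-\zeta|\le2x$ we also have $|m(w)|\le K(1+2x)^p\le e^{2H}$.

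The polynomial $m-g$ vanishes at the $\ell$ roots in $\Delta$. Divide it by the corresponding linear factors, and apply the maximum principle on the disc $|w-\zeta|\le x/100$. This gives
\[
\max_\Delta|m|\le2e^{2H}(2/9)^\ell+e^{-25H}.
\]
For a bound in the other direction, apply Hadamard's three circles theorem to $m$, with center $\zeta$ and radii $x/1000$, $x$ and $2x$. The middle circle passes through $1$, where $m=1$. Since $\log1000/\log2<10$, we get $\max_\Delta|m|\ge e^{-20H}$. The two bounds together give $(9/2)^\ell\le4e^{22H}$, which proves the claim.

Finally, for $y=2^jd$ with $j\ge0$, consider the roots in the annulus $y\le|w-1|<2y$. A maximal $(y/1000)$-separated subset of them has $O(1)$ elements. By the claim, the annulus contains $O(\log K+py)$ roots. Since $pd\le1$,
\[
\sum_{i\ge2}|w_i-1|^{-2}\le\sum_{j\ge0}\frac{O(\log K+2^jpd)}{4^jd^2}=O\Big(\frac{\log K}{d^2}\Big).\qedhere
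\]
\end{proof}

\subsection{Necessity of the hypotheses}\label{app:ex}

Both examples concern bilinear instances with $L=1$ and a fixed horizon $T\ge2$. Let $\theta=2\log T/T<1$.

\paragraph{Consistency.}
Take an EG step of size $1/2$ and multiply the result by $1-\theta$. This is an inconsistent 1-SCLI of degree $2$. Let $\mathbf G=I-\bA/2+\bA^2/4$, which has norm at most $1$. The errors $\bv_t=\bz_t-\bz^*$ satisfy
\[
\bv_{t+1}=(1-\theta)\mathbf G\bv_t-\theta\bz^* .
\]
Hence $\|\bv_t\|\le D$ and $\|\bv_{t+1}-\bv_t\|\le2D(1-\theta)^t$. Since $\bA$ is skew-symmetric, $I-\bA/2$ does not decrease norms. So for $t\ge T$,
\[
\tfrac12\|F(\bz_t)\|\le\|(I-\mathbf G)\bv_t\|\le2D(1-\theta)^t+2\theta D=O(D\log T/T).
\]

\paragraph{Distinct initial points.}
Let $\mu=(1-\theta)^2$, and consider the heavy ball method on the Hamiltonian \citep[cf.][]{azi2}:
\[
\bz_t=\bz_{t-1}+\mu(\bz_{t-1}-\bz_{t-2})+\bA F(\bz_{t-1}).
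\]
This is a consistent 2-SCLI of degree $2$. On the subspace where $\bA^2=-\nu^2I$, its characteristic roots satisfy $\zeta_1\zeta_2=\mu$ and $(1-\zeta_1)(1-\zeta_2)=\nu^2$. Order them so that $|\zeta_2|\le|\zeta_1|$. If $\bz_{-1}=\bz_0$, then after $t$ steps the error on this subspace has been multiplied by
\[
\psi_t=\zeta_1^t+(1-\zeta_1)\sum_{s=1}^t\zeta_1^{t-s}\zeta_2^s,\qquad |\psi_t|\le|\zeta_1|^t(1+t|1-\zeta_1|).
\]
Let $T\le t\le3T$. If the roots are not real, then $|\zeta_1|=1-\theta$, and so $|\psi_t|=O(1/T)$. If they are real, then both lie in $(\mu,1)$. In that case $\nu^2\le2\theta(1-\zeta_1)$, and so $|\nu\psi_t|=O(\sqrt{\theta/t})$.

Equal initial points therefore give $\|F(\bz_t)\|=O(D\sqrt{\log T}/T)$. The same calculation, with $-F$ in place of $\bA F$, gives suboptimality $O(D^2\log T/T^2)$ on quadratic instances. It also shows that $\max_\nu|\nu|\rho(\nu)^T=O(\sqrt{\log T}/T)$ for this method. So Theorem~\ref{thm:lb} cannot be proved by bounding this spectral quantity from below.

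\section{Proof of Proposition~\ref{prop:k}}\label{app:k}

\begin{proof}
Let $\ell$ be the largest odd integer with $2\ell-1\le k$, so that $\ell\ge k/4$. Because $\ell$ is odd, $\sin(\ell\arcsin x)$ is an odd polynomial of degree $\ell$. Hence
\[
S(\nu)=\frac1\ell\int_0^\nu\Big(\frac{\sin(\ell\arcsin x)}{x}\Big)^2dx
\]
is an odd polynomial of degree at most $k$. On $[-1,1]$ the integrand is at most $\min\{\ell^2,x^{-2}\}$, and for $|x|\le1/\ell$ it is at least $4\ell^2/\pi^2$. Therefore
\[
\tfrac13\min\{\ell|\nu|,1\}\le|S(\nu)|\le2\qquad(|\nu|\le1).
\]
The polynomial $\Psi(\lambda)=iS(-i\lambda/L)$ is odd and has real coefficients. So $\Psi(\bA)$ is skew-symmetric with norm at most $2$. The operator
\[
\tilde F(\bz)=\Psi(\bA)\bA^{-1}F(\bz)=\Psi(\bA)(\bz-\bz^*)
\]
is thus monotone and $2$-Lipschitz. Let $\MA$ be the method \eqref{eq:alg} applied to $\tilde F$ with $\eta=1/60$. Since $\Psi(\lambda)/\lambda$ is a polynomial, $\MA$ is a consistent $p$-SCLI of degree $k$.

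Split $\R^n$ into the two orthogonal $\bA$-invariant subspaces on which the singular values of $\bA$ are at most $L/\ell$ and greater than $L/\ell$, respectively. The iteration decouples, so we may treat them separately.

On the first subspace $\|F(\bz)\|\le(3L/\ell)\|\tilde F(\bz)\|$. Theorem~\ref{thm:ub} then gives $\|F(\bz_T)\|=O(LD/(k\sqrt{pT}))$.

On the second subspace $\|\bz-\bz^*\|\le3\|\tilde F(\bz)\|$. By Theorem~\ref{thm:ub}, a block of $O(p\log p)$ steps, with a sufficiently large constant, divides the largest error among the last $p$ iterates by $p$. Because the method is stationary, we may repeat this $\lceil\log k/\log p\rceil$ times. That takes $O(p\log(kp))\le T/2$ steps when $C$ is large enough, and it leaves errors of at most $D/k$. Applying Theorem~\ref{thm:ub} to the remaining steps gives $\|F(\bz_T)\|\le3L\|\tilde F(\bz_T)\|=O(LD/(k\sqrt{pT}))$.

This proves the bound on the Hamiltonian. By \eqref{eq:bounded} we have $\|\bz_T-\bz^*\|\le2D$, so $\Gap(\bz_T)\le4D\|F(\bz_T)\|$ as before.
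\end{proof}

\end{document}
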